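# Quantum Threshold Search from one matrix inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the online Threshold Search theorem of Bădescu and O'Donnell. For $m$ observables, accuracy $\epsilon$ and failure probability $\delta$, the algorithm uses $\lceil 64\ln^2(3m/\delta)/\epsilon^2\rceil$ copies of the unknown state, which is within their bound for all values of the parameters. The analysis is a Chernoff bound, a union bound, and one matrix inequality: tensor powers of two positive matrices close to the identity satisfy $XY+YX\ge 0$. It uses no reductions, no amplification, and no estimate of measurement damage. We also deduce their Shadow Tomography bound, and show that the same inequality yields $O(\log(m/\delta)\log(1/\delta)/\epsilon^2)$ copies for Threshold Search.

## 1 Introduction

Suppose we hold $n$ samples from an unknown distribution, and we want to find, among $m$ bounded random variables, one whose mean exceeds a given threshold. Classically, we test every variable on the same samples. A Chernoff bound makes each test reliable, and a union bound makes all of them reliable together.

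Now replace the samples by copies of a quantum state $\rho$, and the random variables by observables. The Chernoff bound still applies to the first test. But that test alters the copies, and the next observable need not commute with the first. This is the central difficulty in Aaronson's Shadow Tomography problem [Aar16, Aar20], where one must estimate all $m$ means. At constant accuracy and confidence, Aaronson solved the search problem with $\widetilde O(\log^4 m)$ copies. Bădescu and O'Donnell [BO24] then gave an online algorithm using

$$
n=\frac{\log^2 m+L}{\epsilon^2}\cdot O(L),\qquad L=\log(1/\delta), \tag{1}
$$

copies. This is the theorem we reprove.

The proof in [BO24] first reduces to projectors, a constant gap, and a promise problem with small constant success probability. It then proves a $\chi^2$-stability theorem for noisy binomials and converts it into a fidelity bound. The proof ends with two lemmas on sequential measurements, derived from [AR19] and [OV22]. Bene Watts and Bostanci [BB24] obtained $O(\log^2 m)$ by analyzing randomly ordered measurements, but their algorithm is not online.

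More recently, Chen, O'Donnell, Pelecanos and Wright [COPW26] achieved a logarithmic dependence on $m$ for online Shadow Tomography at constant confidence. They purify $\rho$, define an energy through an excitation decomposition, bound the energy added by each soft threshold test, and charge errors to that energy. (An appendix of their paper treats Threshold Search separately by information theory. We have compared our argument only with the one in their main text.) For lists fixed in advance, dimension-free polylogarithmic Shadow Tomography bounds are also known [JHL26, GPSTW26].

These analyses of sequential tests all quantify how far the measured copies have drifted from $\rho^{\otimes n}$. We show that this step can be skipped. For a suitable test, the exponential moments that appear in the Chernoff bound *cannot increase*, so the classical proof goes through.

### 1.1 This work

#### 1.1.1 Threshold Search

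Write $\mathbf E_\rho[A]=\operatorname{tr}(\rho A)$.

**Online quantum Threshold Search problem.** *The algorithm is given $m\in\mathbb N$ and $0<\epsilon,\delta<\frac12$, and obtains $\rho^{\otimes n}$ for an unknown $d$-dimensional state $\rho$. Pairs $(A_1,\theta_1),\dots,(A_m,\theta_m)$, with $0\le A_t\le I$ and $\theta_t\in\mathbb R$, then arrive one at a time, possibly chosen adaptively.*

- *On each pair, the algorithm either passes, or halts and declares "$\mathbf E_\rho[A_t]>\theta_t-\epsilon$".*
- *If it never halts, it declares "$\mathbf E_\rho[A_i]\le\theta_i$ for all $i$".*

Call a pair *low* if $\mathbf E_\rho[A_t]\le\theta_t-\epsilon$, and *high* if $\mathbf E_\rho[A_t]>\theta_t$. The algorithm *errs* if it halts on a low pair or passes on a high pair. If it does not err, its declaration is true.

**Theorem 1.1.** *There is an online Threshold Search algorithm that errs with probability at most $\delta$ and uses*

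$$
n=n_{\mathrm{TS}}(m,\epsilon,\delta)=\left\lceil \frac{64\ln^2(3m/\delta)}{\epsilon^2}\right\rceil
$$

*copies of $\rho$.*

Since $n_{\mathrm{TS}}=O((\log^2m+L^2)/\epsilon^2)$, this implies (1), and it removes the factor $L$ from the $\log^2 m$ term. The whole proof is Lemma 2.1 together with Sections 3 and 4.

Appendix A uses the same tools to replace $\log^2 m$ by $\log m$ in (1). The logarithmic rate is not new [COPW26], and the appendix borrows an idea from that work. We include it to show that the method also reaches the sharper rate.

#### 1.1.2 Monotone threshold reporting

For $0<a\le1$, define an *$a$-tilt* to be an operator of the form

$$
c\,(e^{aA})^{\otimes n},\qquad c>0,\quad 0\le A\le I .
$$

These are the operators whose expectations one computes in a Chernoff bound. The inverse of an $a$-tilt is an $a$-tilt, because $e^{-aA}=e^{-a}e^{a(I-A)}$.

Our test is built from a tilt $E$, and passing it multiplies the state on both sides by $(I+E)^{-1}$. The following theorem says that this cannot increase the expectation of another tilt.

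**Theorem 1.2.** *Let $E$ be an $a$-tilt and $W$ a $b$-tilt, where $nab\le\frac1{10}$. Then $K=(I+E)^{-1}$ satisfies*

$$
KWK\le W .
$$

For commuting operators this is obvious, since $0\le K\le I$. For general positive operators it is false. We derive it from the inequality $EW+WE\ge0$. Positivity of such symmetrized products is classical for well-conditioned matrices [Str62]. Our tilts can have condition number $e^{\Theta(\sqrt n)}$, so we use their tensor structure instead.

Soft threshold tests come from the "Above Threshold" mechanism of Differential Privacy [DR14], and quantum versions appear in [AR19, BO24, COPW26]. The closest to ours is the logistic test of [COPW26]. Up to the choice of parameters, we perform that test twice and pass only if both trials pass. The contribution here is the analysis through Theorem 1.2.

#### 1.1.3 Applications: Shadow Tomography and Hypothesis Selection

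The known reduction through online learning [Aar20, ACHKN19] now gives the Shadow Tomography theorem of [BO24], with the same small improvement.

**Theorem 1.3.** *Let $d\ge2$, $0<\epsilon,\delta<\frac12$, and $L'=\log\frac{\log d}{\delta\epsilon}$. Using*

$$
n=O\!\left(\frac{(\log m+L')^2\log d}{\epsilon^4}\right)
$$

*copies of $\rho$, one can answer $m$ adaptively chosen observables $0\le A_t\le I$ online so that, with probability at least $1-\delta$, every answer is within $\epsilon$ of $\mathbf E_\rho[A_t]$.*

Section 5 contains the reduction and its standard consequence for Hypothesis Selection.

## 2 Preliminaries

### 2.1 Quantum states and measurements

We write $X\le Y$ when $Y-X$ is positive semidefinite, and $\|X\|$ for the operator norm. The order is preserved by conjugation $X\mapsto CXC^\dagger$. A scalar inequality that holds on the spectrum of a Hermitian matrix also holds for the matrix.

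A matrix $0\le K\le I$ defines a two-outcome measurement with Kraus operators $K$ and $\sqrt{I-K^2}$. We leave states unnormalized, so the first outcome sends $\varrho$ to $K\varrho K$. The trace of the state is then the probability of all outcomes seen so far. We use the notation $\mathbf E_\varrho[X]=\operatorname{tr}(\varrho X)$ for unnormalized states too.

### 2.2 Exponential moments

**Lemma 2.1.** *If $\rho$ is a state, $0\le A\le I$, and $|s|\le1$, then*

$$
\mathbf E_{\rho^{\otimes n}}\big[(e^{sA})^{\otimes n}\big]\le\exp\big(sn\,\mathbf E_\rho[A]+s^2n\big).
$$

*Proof.* Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbf E_\rho[e^{sA}]\le1+s\,\mathbf E_\rho[A]+s^2\le\exp(s\,\mathbf E_\rho[A]+s^2)$. Raise this to the $n$th power. ∎

## 3 Monotone Threshold Reporting

The idea is that the product of two tilts is congruent to a matrix close to the identity.

**Lemma 3.1.** *Let $X$ be an $a$-tilt and $Y$ a $b$-tilt, where $nab\le\frac1{10}$. Then*

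$$
XY+YX\ \ge\ X^{1/2}YX^{1/2}\ \ge\ 0 .
$$

*Proof.* After rescaling, $X=x^{\otimes n}$ and $Y=y^{\otimes n}$, where $I\le x\le e^aI$ and $I\le y\le e^bI$. Set

$$
z=y^{-1/2}x^{1/2}\,y\,x^{-1/2}y^{-1/2},\qquad Z=z^{\otimes n},\qquad C=X^{1/2}Y^{1/2}.
$$

Multiplying out shows that $CZC^\dagger=XY$ and $CC^\dagger=X^{1/2}YX^{1/2}$. So it is enough to prove $Z+Z^\dagger\ge I$.

Writing $[\cdot,\cdot]$ for the commutator, we have

$$
z-I=y^{-1/2}\,\big[x^{1/2}-I,\ y-I\big]\,x^{-1/2}y^{-1/2}.
$$

The outer factors have norm at most $1$, and $e^u-1\le2u$ on $[0,1]$. Hence $\|z-I\|\le2(e^{a/2}-1)(e^b-1)\le4ab$. Expanding $Z=(I+(z-I))^{\otimes n}$ gives

$$
\|Z-I\|\le(1+4ab)^n-1\le e^{2/5}-1<\tfrac12 ,
$$

and therefore $Z+Z^\dagger\ge I$. ∎

**Theorem 1.2 (restated).** *Let $E$ be an $a$-tilt and $W$ a $b$-tilt, where $nab\le\frac1{10}$. Then $K=(I+E)^{-1}$ satisfies $KWK\le W$.*

*Proof.* Substituting $W=K(I+E)W(I+E)K$ gives

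$$
W-KWK=K\,(EW+WE+EWE)\,K . \tag{2}
$$

The right side is positive semidefinite by Lemma 3.1. ∎

## 4 Threshold Search

### 4.1 The algorithm

Let $n=n_{\mathrm{TS}}(m,\epsilon,\delta)$ and $\lambda=1/(4\sqrt n)$. The same $n$ copies of $\rho$ are used for every test.

> Given $(A_t,\theta_t)$, let
> $$E_t=e^{-\lambda n(\theta_t-\epsilon/2)}\,(e^{\lambda A_t})^{\otimes n},\qquad K_t=(I+E_t)^{-1}.$$
> Measure the current state with the Kraus operators $K_t$ and $\sqrt{I-K_t^2}$. Pass on the first outcome, and halt on the second.

For $u>0$ we have $1-(1+u)^{-2}\le2u$ and $(1+u)^{-2}\le1/u$. Thus

$$
I-K_t^2\le2E_t,\qquad K_t^2\le E_t^{-1}. \tag{3}
$$

### 4.2 The analysis (proof of Theorem 1.1)

Until the algorithm halts, whoever chooses the pairs sees only the reply "pass". After fixing that party's random coins, we may therefore treat the sequence of pairs as fixed.

Let $\varrho_0=\rho^{\otimes n}$, and let $\varrho_t=K_t\varrho_{t-1}K_t$ be the unnormalized state after $t$ passes. Since $n\lambda^2=\frac1{16}$, Theorem 1.2 gives

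$$
\mathbf E_{\varrho_t}[W]=\mathbf E_{\varrho_{t-1}}[K_tWK_t]\le\mathbf E_{\varrho_{t-1}}[W]\le\dots\le\mathbf E_{\varrho_0}[W] \tag{4}
$$

for every $\lambda$-tilt $W$. Both $E_t$ and $E_t^{-1}$ are $\lambda$-tilts.

If pair $t$ is low, then by (3), (4) and Lemma 2.1, the probability of reaching it and halting is

$$
\mathbf E_{\varrho_{t-1}}[I-K_t^2]\le2\,\mathbf E_{\varrho_{t-1}}[E_t]\le2\,\mathbf E_{\varrho_0}[E_t]\le2e^{-\lambda n\epsilon/2+\lambda^2n}.
$$

If pair $t$ is high, then for the same reasons the probability of reaching it and passing is

$$
\mathbf E_{\varrho_{t-1}}[K_t^2]\le\mathbf E_{\varrho_{t-1}}[E_t^{-1}]\le\mathbf E_{\varrho_0}[E_t^{-1}]\le e^{-\lambda n\epsilon/2+\lambda^2n}.
$$

By a union bound, the algorithm errs with probability at most

$$
2m\,e^{1/16}e^{-\epsilon\sqrt n/8}\le3m\,e^{-\epsilon\sqrt n/8}\le\delta. \qquad ∎
$$

## 5 Shadow Tomography and Hypothesis Selection

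The reductions in this section are known, and we include them for completeness.

### 5.1 Shadow Tomography

We use matrix multiplicative weights [ACHKN19], retrying a query after each update as in [COPW26]. We need the Golden–Thompson inequality [Gol65, Tho65]: $\operatorname{tr}e^{G+H}\le\operatorname{tr}(e^Ge^H)$ for Hermitian $G$ and $H$.

*Proof of Theorem 1.3.* Take $R=\lfloor16\ln d/\epsilon^2\rfloor+1$ batches of $n_{\mathrm{TS}}(2m,\epsilon/2,\delta/R)$ copies each. The total is as claimed. Maintain a Hermitian matrix $H$, initially $0$, and the state $\sigma=e^H/\operatorname{tr}e^H$. Start a Threshold Search with parameters $(2m,\epsilon/2,\delta/R)$ on the first batch.

When $A_t$ arrives, give the current search the pair $(B,\mathbf E_\sigma[B]+\epsilon)$, first for $B=A_t$ and then for $B=I-A_t$.

- If the search passes on both pairs, answer $\mathbf E_\sigma[A_t]$.
- If it halts on $B$, add $\frac\epsilon4B$ to $H$, start a new search on a fresh batch, and process $A_t$ again. If no batch remains, give up.

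Each search receives at most $2m$ pairs, so with probability at least $1-\delta$ none of them errs. Assume this. Two passes then imply $|\mathbf E_\rho[A_t]-\mathbf E_\sigma[A_t]|\le\epsilon$, so every answer is accurate. A halt implies $\mathbf E_\rho[B]>\mathbf E_\sigma[B]+\epsilon/2$.

To count the halts, let $\Phi=\ln\operatorname{tr}e^H-\mathbf E_\rho[H]$. Initially $\Phi=\ln d$. Also $\Phi\ge0$ always, because the largest eigenvalue of $H$ lies between $\mathbf E_\rho[H]$ and $\ln\operatorname{tr}e^H$. By Golden–Thompson and Lemma 2.1 with $n=1$, each halt changes $\Phi$ by at most

$$
\ln\mathbf E_\sigma[e^{\epsilon B/4}]-\tfrac\epsilon4\mathbf E_\rho[B]\ \le\ \tfrac\epsilon4\big(\mathbf E_\sigma[B]-\mathbf E_\rho[B]\big)+\tfrac{\epsilon^2}{16}\ \le\ -\tfrac{\epsilon^2}{16}.
$$

So there are at most $R-1$ halts, and the algorithm never gives up. ∎

### 5.2 Hypothesis Selection

Let $\sigma_1,\dots,\sigma_m$ be known states, and let $\sigma_{i^*}$ be one nearest to $\rho$, at trace distance $\eta$. As in [BO24], we apply the minimum distance method of [Yat85].

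Let $A_{ij}$ project onto the positive part of $\sigma_i-\sigma_j$, so that $\mathbf E_{\sigma_i}[A_{ij}]-\mathbf E_{\sigma_j}[A_{ij}]=d_{\mathrm{tr}}(\sigma_i,\sigma_j)$. Use Theorem 1.3 to obtain estimates $\hat\mu_{ij}$ of all the $\mathbf E_\rho[A_{ij}]$ to within $\epsilon/2$. Output the $k$ minimizing

$$
\Delta_k=\max_{i,j}\big|\mathbf E_{\sigma_k}[A_{ij}]-\hat\mu_{ij}\big| .
$$

When the estimates are accurate, $\Delta_k\le\Delta_{i^*}\le\eta+\epsilon/2$. Hence $d_{\mathrm{tr}}(\rho,\sigma_k)\le\eta+\Delta_k+\Delta_{i^*}\le3\eta+\epsilon$.

## A Logarithmic dependence on $m$

Nothing above depends on this appendix. Theorem 1.2 constrains only the product $ab$, so we can use a sharper test if we track gentler tilts. A single tilt $W$ will account for all the low pairs. It is an exponential of Pickl's number operator [Pic11], and the idea of charging errors to that operator is from [COPW26].

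**Theorem A.1.** *There is an online Threshold Search algorithm that errs with probability at most $\delta$ and uses $O(\log(m/\delta)\log(1/\delta)/\epsilon^2)$ copies of $\rho$.*

*Proof.* Treat a block of $\lceil6/\epsilon^2\rceil$ copies as one copy of a new state. Replace $A_t$ by the POVM element for the event that measuring $(A_t,I-A_t)$ on each copy in the block yields $A_t$ with frequency above $\theta_t-\epsilon/2$. By Hoeffding's inequality, low pairs now have mean at most $e^{-3}<\frac1{16}$, and high pairs have mean at least $\frac{15}{16}$.

For the analysis, purify the new state and let each $A_t$ act trivially on the purifying register. This changes no outcome probabilities. So we may assume $\rho=P$ is a rank-one projector. Put $Q=I-P$ and

$$
\alpha=\ln\tfrac{5m}\delta,\quad \beta=\ln\tfrac5\delta,\quad n=\lceil2560\,\alpha\beta\rceil,\quad \lambda=\tfrac{8\alpha}n,\quad b=\tfrac{8\beta}n,\quad s=\tfrac\beta\alpha .
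$$

Then $b=s\lambda\le\lambda\le\frac14$ and $n\cdot\lambda\cdot4b\le\frac1{10}$. Run the algorithm of Section 4.1 on $n$ blocks, with $E_t=e^{-\lambda n/2}(e^{\lambda A_t})^{\otimes n}$. Fix the sequence and define $\varrho_t$ as in Section 4.2. By Theorem 1.2, inequality (4) now holds for all $b$-tilts and all $4b$-tilts.

**Passing on a high pair.** This error requires passing on the first high pair, say pair $t$. Since $0<s\le1$, we have $K_t^2\le E_t^{-s}$, and $E_t^{-s}$ is a $b$-tilt. By (4) and Lemma 2.1, the error has probability at most

$$
\mathbf E_{\varrho_0}[E_t^{-s}]\le e^{-7bn/16+b^2n}\le e^{-bn/8}=e^{-\beta}.
$$

**Halting on a low pair.** Let $W=(e^{4bQ})^{\otimes n}$ and $w_t=\mathbf E_{\varrho_t}[W]$. By (4), $1=w_0\ge w_1\ge\dots\ge w_m\ge0$.

Fix a low pair $t$ and drop its subscript from $A$, $E$ and $K$. Since $(P-Q)A(P-Q)\ge0$, we have $A\le2PAP+2QAQ\le\frac18I+2Q$. Therefore

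$$
e^{bA}\le I+2bA\le I+\tfrac b4I+4bQ\le e^{b/4}e^{4bQ}.
$$

Tensor powers preserve the order on positive matrices, so $E^s\le e^{-bn/4}W=e^{-2\beta}W$. Now (2), Lemma 3.1, and the identity $I-K^2=K^2(2E+E^2)$ give

$$
W-KWK\ \ge\ K\big(E^{1/2}WE^{1/2}+EWE\big)K\ \ge\ e^{2\beta}K^2(E+E^2)E^s\ \ge\ \tfrac12e^{2\beta}(I-K^2)E^s .
$$

Consider an eigenvalue $u$ of $E$. If $u\le e^{-\alpha}$, then $1-(1+u)^{-2}\le2e^{-\alpha}$. Otherwise $e^\beta u^s>1$. It follows that

$$
I-K^2\ \le\ 2e^{-\alpha}I+e^\beta(I-K^2)E^s\ \le\ 2e^{-\alpha}I+2e^{-\beta}(W-KWK).
$$

Taking expectations in $\varrho_{t-1}$, the probability of halting on pair $t$ is at most $2e^{-\alpha}+2e^{-\beta}(w_{t-1}-w_t)$. The differences $w_{t-1}-w_t$ are nonnegative and sum to at most $1$. So the total over all low pairs is at most $2me^{-\alpha}+2e^{-\beta}$.

Adding the two kinds of error gives $2me^{-\alpha}+3e^{-\beta}=\delta$. ∎
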